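\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_p}
\newcommand{\Tn}[1]{\Big|\!\Big|\!\Big|#1\Big|\!\Big|\!\Big|_p}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Optimal Stability Bounds for Confusion Matrices and Matrix-Valued Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how far the empirical confusion matrix of a {\em confusion stable} algorithm can be from the true one in operator norm. For $Q$ classes with at least $m^*$ examples each, our bound improves that of Machart and Ralaivola by a factor $\sqrt{Qm^*}$ in the stability term and $\sqrt Q$ in the sampling term, at fixed confidence. A lower bound matches it for every profile of class sizes. Both results extend to matrix-valued losses of any rank $\rho$, and the exact price is to replace $\ln(1/\delta)$ by $\ln(\rho/\delta)$. The best previous stability inequality, which is Hilbertian, costs a factor $\sqrt\rho$. Our main tool is a new noncommutative moment inequality for leave-one-out sums that has no logarithm of the sample size. As an illustration, we sharpen the confusion bounds of two multiclass SVMs.
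\end{abstract}

\section{Introduction}

A confusion matrix tells which classes a predictor mistakes for which others, and it remains informative when the classes are imbalanced. Machart and Ralaivola~\cite{MR} proposed to measure it in operator norm. Combining uniform stability~\cite{BE} with a matrix bounded difference inequality~\cite{Tropp}, they proved that the empirical confusion matrix of a stable algorithm is close to the true one. A PAC-Bayesian counterpart is given in~\cite{MKR}.

The scalar theory has advanced since. For a $\gamma$-stable algorithm trained on $m$ points, bounded differences give a stability term $\gamma\sqrt{m\ln(1/\delta)}$ at confidence $1-\delta$. Feldman and Vondr\'ak~\cite{FV} replaced $\sqrt m$ by logarithms, and Bousquet, Klochkov and Zhivotovskiy~\cite{BKZ} obtained $\gamma\ln m\ln(1/\delta)$. Nguyen-Cung and Nguyen then removed $\ln m$, first for real losses~\cite{NN1} and then in Hilbert spaces~\cite{NN2}, where they also give matching scalar lower bounds (see also~\cite{Dew}). The paper~\cite{NN2} is the closest to ours. Its proof relies on orthogonality, so it measures matrices in Frobenius norm, which may exceed the operator norm by the square root of the rank.

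We prove a noncommutative version of their inequality, by a different method, and deduce the optimal form of the theorem of~\cite{MR} for all matrix-valued losses. The stability term is $\gamma\ln(\rho/\delta)$ for rank $\rho$, where~\cite{NN2} yields $\gamma\sqrt\rho\ln(1/\delta)$. We also prove a multiclass lower bound, which shows that our dependence on the number of classes, their sizes, the rank and the confidence is simultaneously optimal. For the rank-one loss of~\cite{MR}, our upper bounds can also be reached, with other constants, by inserting the inequality of~\cite{NN2} in our reduction. In that case the main new point is the lower bound.

Section~\ref{sec:setting} sets the notation and recalls the bound of~\cite{MR}. Section~\ref{sec:results} contains the new inequality, the main theorem and its converse, with their proofs. Section~\ref{sec:analysis} treats two SVM procedures, and Section~\ref{sec:conclusion} lists some open questions.

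\section{Confusion Loss and Matrix Losses}
\label{sec:setting}

\subsection{Notation}

Inputs lie in $\mathcal X$ and labels in $\mathcal Y=\{1,\dots,Q\}$. We fix a label sequence $\by=(y_1,\dots,y_m)$ in which class $q$ occurs $m_q\ge2$ times, and put $m^*=\min_qm_q$. The training sequence is $\bZ=((X_i,y_i))_{i\le m}$, where the $X_i$ are independent and $X_i$ follows the conditional law $D_{X|y_i}$. Since our upper bounds hold for each such $\by$, they also hold for an i.i.d.\ sample given that $m^*\ge 2$. The sequence $\bZ^{\backslash i}$ is obtained by deleting the $i$th example, and $\bZ^i$ by replacing $X_i$ with an independent copy $X_i'$. A deterministic algorithm $\A$ returns the predictor $\A_{\bZ}$. All functions are assumed measurable.

We write $\|A\|$ for the operator norm and $|A|_p$ for the Schatten norm, that is, the $\ell_p$ norm of the singular values. Thus $\|A\|\le|A|_p\le(\operatorname{rank}A)^{1/p}\|A\|$. For a random matrix, $\tn{A}=(\E|A|_p^p)^{1/p}$. The $\ell_r$ norm of a vector is $\|\cdot\|_r$.

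A {\em matrix loss} is a bounded map $L(h,x,q)$ with values in the real matrices of some fixed size. It has {\em range} $R>0$ and {\em rank} $\rho\ge1$ if every difference $L(h,x,q)-L(h',x',q)$ has operator norm at most $R$ and rank at most $\rho$. One may always take for $\rho$ the smaller dimension of the matrices. The loss is {\em row-separated} if different classes $q$ use disjoint sets of rows. We study the difference between the empirical and the true matrix,
\[
\Delta:=\widehat\C-\C=\sum_q\Delta_q,\qquad
\Delta_q:=\frac1{m_q}\sum_{i:y_i=q}L(\A_{\bZ},X_i,q)-\E_{X|q}L(\A_{\bZ},X,q),
\]
where $\C=\sum_q\E_{X|q}L(\A_{\bZ},X,q)$.

\subsection{Confusion Matrices versus General Matrix Losses}

The {\em confusion loss} of~\cite{MR} is the $Q\times Q$ matrix $L(h,x,q)$ whose entry $(q,j)$ is a loss $\ell_j(h,x,q)\in[0,M]$ for $j\ne q$, and whose other entries vanish. It is row-separated, with $\rho=1$ and $R=M\sqrt{Q-1}$. For algorithms that are confusion stable with constant $B$ (Definition~\ref{def:stab} below), the main theorem of~\cite{MR} states that, with probability $1-\delta$,
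\begin{equation}
\label{eq:old}
\|\Delta\|\le2B\sum_q\frac1{m_q}+Q\sqrt{8\ln\frac{Q^2}\delta}\;\frac{4B+M\sqrt Q}{\sqrt{m^*}}.
\end{equation}
Their definition and their argument make sense for any matrix loss. Higher ranks occur, for instance, when entry $(j,k)$ penalizes the order in which the predictor ranks classes $j$ and $k$, or when $L$ is the Hessian of a scalar loss. The case $Q=1$ is that of an ordinary i.i.d.\ sample.

\section{Deriving Optimal Stability Bounds}
\label{sec:results}

\subsection{Stability}

\begin{definition}
\label{def:stab}
An algorithm $\A$ is {\em confusion stable} with constant $B\ge 0$~\cite{MR} if, for every training sequence $\bz$ with at least two examples per class and every $i$,
\begin{equation}
\label{eq:stab}
\sup_{x}\|L(\A_{\bz},x,q)-L(\A_{\bz^{\backslash i}},x,q)\|\le\frac B{m_{y_i}}
\end{equation}
holds for $q=y_i$. It is {\em fully stable} if~\eqref{eq:stab} holds for all $q$.
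\end{definition}

Confusion stability lets the loss on one class depend arbitrarily on the examples of the other classes. Full stability rules this out. It holds for the algorithms of Section~\ref{sec:analysis}.

\subsection{A Noncommutative Leave-One-Out Inequality}

The following theorem takes the place of the matrix bounded difference inequality.

\begin{theorem}[Matrix leave-one-out sums]
\label{th:nc}
Let $W=(W_1,\dots,W_n)$ have independent coordinates and let $p\ge2$ be an even integer. Let $G_1(W),\dots,G_n(W)$ be bounded real matrices of the same size with $\E[G_i\mid(W_j)_{j\ne i}]=0$. Suppose that, for $j\neq i$, changing $W_j$ changes $G_i$ by at most $\beta_{ij}$ in the norm $|\cdot|_p$. Then
\[
\Tn{\sum_i\big(G_i-\E[G_i\mid W_i]\big)}\le5p\Big(\sum_{i\ne j}\beta_{ij}^2\Big)^{1/2}.
\]
\end{theorem}

For row vectors this gives back Theorem~1 of~\cite{NN2}. For matrices, the point is that the Schatten exponent can grow with the order of the moment at no further cost. The proof is in Section~\ref{sec:proofnc}.

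We use two known matrix inequalities. First, matrix martingale differences $\zeta_k$ satisfy~\cite{RX,HNTW}
\begin{equation}
\label{eq:smooth}
\Tn{\sum_k\zeta_k}^2\le(p-1)\sum_k\tn{\zeta_k}^2\qquad(p\ge2).
\end{equation}
Second, let $\zeta_k$ be independent centered $Q\times Q$ matrices with $\|\zeta_k\|\le c$, and suppose that $\sum_k\E\zeta_k\zeta_k^\top$ and $\sum_k\E\zeta_k^\top\zeta_k$ have norm at most $v$. The matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} gives, for $u>0$,
\begin{equation}
\label{eq:bern}
\Pb\Big\{\Big\|\sum_k\zeta_k\Big\|>\sqrt{2vu}+\tfrac23cu\Big\}\le2Qe^{-u}.
\end{equation}

\subsection{Stability Bound}

Let $\bar L(x,q)=\E L(\A_{\bZ},x,q)$ be the loss averaged over training sequences, and let
\[
\Lambda:=\sum_{i=1}^m\frac1{m_{y_i}}\big(\bar L(X_i,y_i)-\E_{X|y_i}\bar L(X,y_i)\big).
\]
This is a sum of independent centered matrices. We can now state the main result.

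\begin{theorem}[Optimal confusion bound]
\label{th:main}
Let $\A$ be confusion stable with constant $B$ for a matrix loss of range $R$ and rank $\rho$. For $\delta\in(0,1)$, put
\[
t:=2+\ln\frac\rho\delta,\qquad
\psi_q:=\min\Big\{R,\ \frac{Bt}{m_q}+R\sqrt{\frac t{m_q}}\Big\}.
\]
Each of the following statements holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\|\Delta\|\le60\sum_q\psi_q$.
\item[(ii)] If the loss is row-separated, then $\|\Delta\|\le60\big(\sum_q\psi_q^2\big)^{1/2}$, and also
\begin{equation}
\label{eq:new}
\|\Delta\|\le60Bt\Big(\sum_q\frac1{m_q^2}\Big)^{1/2}+eR\Big(t\sum_q\frac1{m_q}\Big)^{1/2}.
\end{equation}
This covers the confusion loss, with $t=2+\ln(1/\delta)$ and $R=M\sqrt{Q-1}$.
\item[(iii)] If $\A$ is fully stable, then $\|\Delta-\Lambda\|\le60Bt\sum_q1/m_q$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
The full proof is in Section~\ref{sec:proofmain}. It has three steps.
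\begin{enumerate}
\item {\bf Linearization.} With the other classes frozen, Theorem~\ref{th:nc} shows that $\Delta_q$ is close to a sum of independent matrices. Under full stability nothing has to be frozen.
\item {\bf Aggregation.} The classes are combined at the level of moments, which avoids a union bound.
\item {\bf Choice of the exponent.} Taking $p$ close to $t$ absorbs both the rank and the confidence.\qed
\end{enumerate}
\end{proof}

The bounds in terms of $\psi=(\psi_q)_q$ cannot be improved, whatever the class sizes.

\begin{theorem}[Matching lower bound]
\label{th:lower}
Fix $Q\ge1$, class sizes $m_q\ge2$, $B\ge0$, $R>0$, an integer $\rho\ge1$, $\delta\in(0,1/300]$ and $r\in\{1,2\}$. There are a distribution, a loss of range $R$ and rank $\rho$, and a confusion stable algorithm with constant $B$ such that
\[
\Pb\big\{\|\Delta\|>\|\psi\|_r/1200\big\}>\delta.
\]
For $r=2$ the loss is row-separated. If moreover $\rho=1$ and $Q\ge2$, it can be taken to be a confusion loss with $M=R/\sqrt{Q-1}$.
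\end{theorem}

\begin{remark}
For the confusion loss and balanced classes, at fixed $\delta$, the bounds~\eqref{eq:old} and~\eqref{eq:new} have respective orders
\[
\Big(\frac{QB}{\sqrt{m^*}}+\frac{Q^{3/2}M}{\sqrt{m^*}}\Big)\sqrt{\ln Q}
\qquad\text{and}\qquad
\frac{\sqrt QB}{m^*}+\frac{QM}{\sqrt{m^*}}.
\]
If one class is much rarer than all the others, \eqref{eq:new} gains another factor $\sqrt Q$. Since $\psi_q\le(B+R)\sqrt{t/m_q}$, part (ii) gains at least a constant times $\sqrt Q$ for every $\delta$.
\end{remark}

\begin{remark}
For $Q=1$ and $\gamma=B/m$, the two theorems show that the worst-case deviation of a matrix loss that is $\gamma$-stable in operator norm has order
\[
\min\Big\{R,\ \gamma\ln(\rho/\delta)+R\sqrt{\ln(\rho/\delta)/m}\Big\}.
\]
Applying~\cite{NN2} in Frobenius norm gives the stability term $\gamma\sqrt\rho\ln(1/\delta)$. Running the dyadic argument of~\cite{BKZ} with~\eqref{eq:smooth} would leave an extra factor $\ln m$.
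\end{remark}

Part (iii) transfers bounds for independent matrices to fully stable algorithms. In the following instance, the term of order $1/\sqrt{m^*}$ has no power of $Q$, unless some class attracts the errors of many others.

\begin{corollary}
\label{cor:bern}
Let $\A$ be fully stable for a confusion loss with $\sum_{j\ne q}\ell_j(h,x,q)\le1$. Let $\nu$ be the largest row sum or column sum of $\E\,\C$. With probability at least $1-\delta$,
\[
\|\Delta\|\le\sqrt{\frac{2\nu\ln(4Q/\delta)}{m^*}}+\frac{\ln(4Q/\delta)}{m^*}+60B\Big(2+\ln\frac2\delta\Big)\sum_q\frac1{m_q}.
\]
\end{corollary}

\begin{proof}
The $q$th row $l^\top$ of $\bar L(x,q)$ is nonnegative with sum at most $1$. Hence $\|l\|_2^2\le\sum_jl_j$ and, by Cauchy--Schwarz, $ll^\top\preccurlyeq\diag(l)$. Centering only decreases second moments, so the summands $\zeta_i$ of $\Lambda$ satisfy
\[
\sum_i\E\zeta_i\zeta_i^\top\preccurlyeq\diag\Big(\sum_j\frac{\E\,\C_{qj}}{m_q}\Big)_q,\qquad
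\sum_i\E\zeta_i^\top\zeta_i\preccurlyeq\diag\Big(\sum_q\frac{\E\,\C_{qj}}{m_q}\Big)_j.
\]
Apply~\eqref{eq:bern} with $v=\nu/m^*$, $c=\sqrt2/m^*$ and $u=\ln(4Q/\delta)$, and Theorem~\ref{th:main}(iii) with $\delta/2$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proofmain}

Let $p$ be the even integer in $(t-2,t]$. Then $p\ge2$ and $(\rho/\delta)^{1/p}\le e$. Put
\[
F_q(\bz,x):=L(\A_{\bz},x,q)-\E_{X|q}L(\A_{\bz},X,q).
\]
As an average of differences of losses, $F_q$ satisfies $\|F_q\|\le R$ and $|F_q|_p\le\rho^{1/p}R$. The next lemma adapts the reduction of~\cite[Lemma~7]{BKZ}.

\begin{lemma}
\label{lem:lin}
Let $P\subseteq\mathcal Y$ be such that~\eqref{eq:stab} holds whenever $q,y_i\in P$. Freeze the inputs whose label is outside $P$, and take all expectations over the others. For $y_i\in P$, let $\zeta_i=\E[F_{y_i}(\bZ^i,X_i)\mid X_i]/m_{y_i}$. Then
\[
\Tn{\sum_{q\in P}\Delta_q-\sum_{i:y_i\in P}\zeta_i}\le22p\,\rho^{1/p}B\sum_{q\in P}\frac1{m_q}.
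\]
\end{lemma}

\begin{proof}
All indices below have their label in $P$. Two sequences that differ only in the $j$th input coincide once it is deleted. By~\eqref{eq:stab}, changing that input changes $L(\A_{\bz},x,q)$ by at most $2B/m_{y_j}$ in operator norm. It therefore changes $F_q(\bz,x)$ by at most $c/m_{y_j}$ in $|\cdot|_p$, where $c=4\rho^{1/p}B$.

Let $G_i=\E_{X_i'}F_{y_i}(\bZ^i,X_i)/m_{y_i}$. It has mean zero given the inputs other than $X_i$, and $\E[G_i\mid X_i]=\zeta_i$. Theorem~\ref{th:nc} applies with $\beta_{ij}=c/(m_{y_i}m_{y_j})$ and gives
\[
\Tn{\sum_i(G_i-\zeta_i)}\le5pc\sum_im_{y_i}^{-2}.
\]
Moreover, $\sum_{q\in P}\Delta_q=\sum_iF_{y_i}(\bZ,X_i)/m_{y_i}$ differs from $\sum_iG_i$ by at most $c\sum_im_{y_i}^{-2}$ in $|\cdot|_p$. It remains to note that $\sum_im_{y_i}^{-2}=\sum_{q\in P}1/m_q$ and $20p+4\le22p$.\qed
\end{proof}

By Markov's inequality, a nonnegative variable with $L_p$ norm at most $\rho^{1/p}a$ exceeds $ea$ with probability at most $\delta$. For $P=\mathcal Y$ we have $\sum_i\zeta_i=\Lambda$. Since $22e<60$, this proves (iii).

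Now take $P=\{q\}$, which needs only confusion stability. With the other classes frozen, the $\zeta_i$ are independent and centered, and $|\zeta_i|_p\le\rho^{1/p}R/m_q$. We apply~\eqref{eq:smooth} and Lemma~\ref{lem:lin}, and then integrate over the frozen inputs:
\begin{equation}
\label{eq:class}
(\E\|\Delta_q\|^p)^{1/p}\le\min\Big\{R,\ \rho^{1/p}\Big(\frac{22Bt}{m_q}+R\sqrt{\frac t{m_q}}\Big)\Big\}\le22\rho^{1/p}\psi_q.
\end{equation}
The triangle inequality in $L_p$ and Markov's inequality give (i).

For a row-separated loss, $\Delta^\top\Delta=\sum_q\Delta_q^\top\Delta_q$, so that $\|\Delta\|^2\le\sum_q\|\Delta_q\|^2$. The triangle inequality in $L_{p/2}$ yields
\[
(\E\|\Delta\|^p)^{2/p}\le\sum_q(\E\|\Delta_q\|^p)^{2/p}.
\]
Inserting either bound of~\eqref{eq:class} and applying Markov's inequality once gives both statements of (ii).\qed

\subsection{Proof of Theorem~\ref{th:nc}}
\label{sec:proofnc}

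The dilation $A\mapsto\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ is linear and multiplies $|\cdot|_p$ by $2^{1/p}$. We may therefore assume that all matrices are symmetric.

We start from an exact identity for scalar moments. Being polynomial, it passes to matrices by polarization. It is akin to Gaussian change of variables formulas~\cite{UZ} and to Privault's moment identities~\cite{Pri}. The use of a determinant was suggested by the fixed-point count in~\cite{NN1}. Below, $\mathfrak S(K)$ is the set of permutations of $K\subseteq\{1,\dots,n\}$.

\begin{lemma}
\label{lem:det}
Let $u:\R^n\to\R^n$ be smooth and bounded, with bounded first and second derivatives. Let $g$ be a standard Gaussian vector and $s=\langle g,u(g)\rangle$. Put
\begin{align*}
d_k&=(-1)^k\sum_{|K|=k}\ \sum_{\pi\in\mathfrak S(K)}\sgn(\pi)\prod_{j\in K}\partial_ju_{\pi(j)},\\
c_k&=(-1)^k\sum_{|K|=k}\ \sum_{i\notin K}\ \sum_{\pi\in\mathfrak S(K\cup\{i\})}\sgn(\pi)\,u_iu_{\pi(i)}\prod_{j\in K}\partial_ju_{\pi(j)},
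\end{align*}
so that $d_0=1$ and $c_0=\|u\|_2^2$. Then
\begin{equation}
\label{eq:identity}
\sum_{k=0}^p\frac{p!}{(p-k)!}\E[s^{p-k}d_k]=\sum_{k=0}^{p-2}\frac{(p-1)!}{(p-2-k)!}\E[s^{p-2-k}c_k].
\end{equation}
\end{lemma}

\begin{proof}
Let $J=(\partial_ju_i)_{ij}$, $T=I-\lambda J$ and $v=\adj(T)u$, where $\adj$ denotes the adjugate. By Cramer's rule, $v_i$ is the determinant of $T$ with its $i$th column replaced by $u$. Multilinearity in the columns gives $\det T=\sum_k\lambda^kd_k$ and $\langle u,v\rangle=\sum_k\lambda^kc_k$.

The matrix $T$ is the Jacobian matrix of $g\mapsto g-\lambda u(g)$. Piola's identity~\cite[Section~8.1.4]{Evans} therefore says that $\sum_i\partial_i\adj(T)_{ij}=0$ for each $j$. Consequently,
\[
\dv v=\tr(\adj(T)J)=-\partial_\lambda\det T.
\]
Also $\nabla s=u+J^\top g$ and $Tv=(\det T)u$, whence $\langle\lambda\nabla s-g,v\rangle=\lambda\langle u,v\rangle-s\det T$. We obtain
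\[
\dv\big(e^{\lambda s-\|g\|_2^2/2}v\big)=e^{\lambda s-\|g\|_2^2/2}\big(\lambda\langle u,v\rangle-s\det T-\partial_\lambda\det T\big).
\]
Since $|s|=O(\|g\|_2)$, the vector field has Gaussian decay and its divergence integrates to zero. This means that
\[
\frac d{d\lambda}\E[e^{\lambda s}\det T]=\lambda\,\E[e^{\lambda s}\langle u,v\rangle].
\]
Both sides are entire in $\lambda$. Compare the coefficients of $\lambda^{p-1}$ and multiply by $(p-1)!$.\qed
\end{proof}

In each monomial of $d_k$ or $c_k$, each derivative $\partial_j$ occurs at most once. This lets us pass to the discrete cube.

\begin{lemma}
\label{lem:cube}
Let $a_1,\dots,a_n$ map $[-1,1]^n$ to symmetric matrices and be affine in each variable. Suppose that $|\partial_ja_i|_p\le\beta_{ij}$ everywhere, with $\beta_{ii}=0$. Let $\eps$ be uniform on $\{-1,1\}^n$, let $\alpha_i\ge\tn{a_i(\eps)}$, and put $\sigma=\|\alpha\|_2$ and $b=(\sum_{i,j}\beta_{ij}^2)^{1/2}$. Then
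\[
\Tn{\sum_i\eps_ia_i(\eps)}\le\max\big\{2pb,\ \tfrac94\sqrt p\,\sigma\big\}.
\]
\end{lemma}

\begin{proof}
Realize $\eps_i$ as the sign of $g_i$, and set
\[
\theta:=\E|g_1|=\sqrt{2/\pi},\qquad N:=\max_{I\subseteq\{1,\dots,n\}}\Tn{\sum_{i\in I}g_ia_i(\eps)}.
\]
Since $\E[g_i\mid\eps]=\theta\eps_i$, Jensen's inequality bounds the quantity of interest by $N/\theta$. Replacing $a_i$ by $0$ outside a maximizing set $I$ preserves $N$ and the hypotheses. So we may assume that the full set attains the maximum. As $p$ is even, $N^p=\E\tr\big(\sum_ig_ia_i(\eps)\big)^p$.

\paragraph{Step 1: polarization.}
For $\eta>0$, let $\phi(\cdot)=\tanh(\cdot/\eta)$ and $x=(\phi(g_j))_j$. For a symmetric matrix $\xi$, apply Lemma~\ref{lem:det} to $u_i=\tr(\xi a_i(x))$. Then
\[
s=\tr(\xi S),\quad S:=\sum_ig_ia_i(x),\qquad\partial_ju_i=\phi'(g_j)\tr\big(\xi\,(\partial_ja_i)(x)\big).
\]
Thus~\eqref{eq:identity} is an identity between homogeneous polynomials of degree $p$ in $\xi$. These polynomials form the $p$th symmetric tensor power of the space of symmetric matrices. Hence there is a linear functional on them that sends $\prod_{l=1}^p\tr(\xi A_l)$ to the symmetric multilinear form
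\[
\tau(A_1,\dots,A_p):=\frac1{p!}\sum_{\omega\in\mathfrak S(\{1,\dots,p\})}\tr(A_{\omega(1)}\cdots A_{\omega(p)}).
\]
Applying it, we see that~\eqref{eq:identity} remains true when each product of $p$ linear forms in $\xi$ is replaced by $\tau$ of the corresponding matrices. By H\"older's inequality for Schatten norms, $|\tau(A_1,\dots,A_p)|\le\prod_l|A_l|_p$.

\paragraph{Step 2: the limit $\eta\to0$.}
Up to its coefficient, a term of the polarized identity indexed by a set $K$ of size $k$ is $\E[\Phi\prod_{j\in K}\phi'(g_j)]$, where $\Phi$ is
\[
\tau\big(S,\dots,S,(\partial_ja_{\pi(j)})_{j\in K}\big)\quad\text{or}\quad
\tau\big(S,\dots,S,a_i,a_{\pi(i)},(\partial_ja_{\pi(j)})_{j\in K}\big),
\]
all functions being evaluated at $x$. For $j\in K$, change variables from $g_j$ to $x_j\in(-1,1)$. This absorbs the factor $\phi'(g_j)$, and $g_j=\eta\operatorname{artanh}x_j$ tends to $0$. For $j\notin K$, $x_j$ tends to $\eps_j$ almost everywhere. The integrand, including the Gaussian density, is at most a constant times $\exp(-\sum_{j\notin K}g_j^2/4)$, uniformly in $\eta$. By dominated convergence, the term tends to
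\[
(2/\sqrt{2\pi})^k\,\E_K\Phi=\theta^k\,\E_K\Phi.
\]
Under $\E_K$ the coordinates are independent. For $j\in K$, $g_j=0$ and $x_j$ is uniform on $[-1,1]$. For $j\notin K$, $g_j$ is standard Gaussian and $x_j=\eps_j$ is its sign.

Under $\E_K$, round the $x_j$, $j\in K$, independently to signs $\eps_j$ with conditional means $x_j$. Then $((g_j)_{j\notin K},\eps)$ has its original law. Since $a_i$ is affine in each variable, $a_i(x)$ and $S$ are conditional expectations of $a_i(\eps)$ and $\sum_{i\notin K}g_ia_i(\eps)$. Hence $\tn{a_i(x)}\le\alpha_i$ and $\tn{S}\le N$ under $\E_K$. By H\"older's inequality, $|\E_K\Phi|$ is at most
\[
N^{p-k}\prod_{j\in K}\beta_{\pi(j)j}\qquad\text{or}\qquad N^{p-2-k}\alpha_i\alpha_{\pi(i)}\prod_{j\in K}\beta_{\pi(j)j},
\]
respectively. The term $k=0$ on the left of~\eqref{eq:identity} tends to $N^p$.

\paragraph{Step 3: summing over cycles.}
If $N\le2\theta pb$ we are done. Otherwise $w:=\theta p/N$ satisfies $wb<1/2$. The coefficients in~\eqref{eq:identity} are at most $p^k$ on the left and $p^{k+1}$ on the right. Isolating $N^p$ and dividing by it, we get
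\begin{equation}
\label{eq:selfbound}
1\le(U-1)+\frac p{N^2}V,
\end{equation}
where, with $K$ running over all subsets, including the empty one,
\[
U=\sum_K\sum_{\pi\in\mathfrak S(K)}\prod_{j\in K}w\beta_{\pi(j)j},\qquad
V=\sum_K\sum_{i\notin K}\sum_{\pi\in\mathfrak S(K\cup\{i\})}\alpha_i\alpha_{\pi(i)}\prod_{j\in K}w\beta_{\pi(j)j}.
\]
Decompose the permutations into cycles, and let $\beta=(\beta_{ij})$. In $U$, fixed points have weight zero. The cycles of length $l\ge2$ have total weight at most $w^l\tr(\beta^l)/l\le(wb)^l/l$. Dropping the requirement that cycles be disjoint,
\[
U\le\exp\Big(\sum_{l\ge2}\frac{2^{-l}}l\Big)=\frac2{\sqrt e}<1.22.
\]
In $V$, single out the cycle $i\to j_1\to\dots\to j_l\to i$. Its weight is $\alpha_i^2$ if $l=0$, and $w^l\alpha_i\beta_{ij_l}\cdots\beta_{j_2j_1}\alpha_{j_1}$ otherwise. For given $l$, these weights sum to at most $w^l\alpha^\top\beta^l\alpha\le(wb)^l\sigma^2$. The remaining cycles contribute a factor at most $U$. Hence $V\le2\sigma^2U\le2.44\sigma^2$.

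Now~\eqref{eq:selfbound} gives $0.78N^2\le2.44p\sigma^2$, so that $N/\theta\le\frac94\sqrt p\,\sigma$.\qed
\end{proof}

We finish with the two-copy randomization of~\cite{NN1}. Put $\beta_{ii}=0$ and $H_i=G_i-\E[G_i\mid W_i]$. The matrix $H_i$ has the same sensitivities $\beta_{ij}$ as $G_i$ for $j\ne i$. It is centered given $W_i$, and also given $(W_j)_{j\ne i}$. Reveal $W_i$ first and then the other coordinates one at a time. The martingale increment at $W_j$ has Schatten norm at most $\beta_{ij}$, so~\eqref{eq:smooth} gives
\begin{equation}
\label{eq:H}
\sum_i\tn{H_i}^2\le pb^2.
\end{equation}

Let $W^{+1},W^{-1}$ be independent copies of $W$, independent of $\eps$, and let $W^\eps=(W_j^{\eps_j})_j$. Define
\[
a_i(\eps)=H_i(W^\eps)\big|_{\eps_i=1}-H_i(W^\eps)\big|_{\eps_i=-1},
\]
and extend $a_i$ to $[-1,1]^n$ so that it is affine in each variable. Then $|\partial_ja_i|_p\le\beta_{ij}$ at the vertices, and hence everywhere by convexity. The matrix $\eps_ia_i(\eps)$ is $H_i(W^\eps)$ minus its value with the $i$th coordinate resampled. Therefore $\E[\eps_ia_i(\eps)\mid\eps,W^\eps]=H_i(W^\eps)$.

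We apply in turn Jensen's inequality, Lemma~\ref{lem:cube} conditionally on $W^{\pm1}$ with $\alpha_i=(\E_\eps|a_i(\eps)|_p^p)^{1/p}$, and the triangle inequality in $L_{p/2}$:
\[
\Tn{\sum_iH_i}^2\le\Tn{\sum_i\eps_ia_i(\eps)}^2\le4p^2b^2+\frac{81}{16}\,p\sum_i\tn{a_i(\eps)}^2.
\]
As $\tn{a_i(\eps)}\le2\tn{H_i}$, \eqref{eq:H} bounds the right side by $(4+81/4)p^2b^2\le25p^2b^2$.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

We first make one class deviate, and then arrange for all classes to deviate at once. Put $\gamma=B/R$. A {\em rule} maps each finite sample $w$ to a function $f_w$ with values in $[0,1]$. It is {\em admissible} if deleting a point from a sample of any size $k\ge2$ changes $f_w$ by at most $\gamma/k$ in supremum norm. Its {\em gap} is the mean of $f_w$ over $w$ minus its expectation at a fresh point.

Scalar lower bounds of the following order are known~\cite{NN2}. We include a proof because we need stability under deletion at every sample size.

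\begin{lemma}
\label{lem:rule}
For all integers $n\ge2$ and $s\ge1$, there are a finitely supported distribution and an admissible rule whose gap on $n$ independent points is at least $\vartheta/32$ with probability at least $18^{-s}$, where $\vartheta=\min\{1,\gamma s/n+\sqrt{s/n}\}$.
\end{lemma}

\begin{proof}
{\em Case 1: $s>n/8$ or $\gamma s/n\le\sqrt{s/n}$.} With $s'=\min\{s,n\}$ we have $\vartheta\le\sqrt{8s'/n}$. Take a uniform sign $x$ and the constant rule $f(x)=(1+x)/2$. Split the sample into $s'$ blocks of size at least $n/(2s')$. By the Paley--Zygmund inequality and symmetry, a sum of $k$ uniform signs is at least $\sqrt k/2$ with probability at least $3/32$. This happens in all blocks with probability at least $(3/32)^{s'}\ge18^{-s}$. The gap is then at least $\sqrt{s'/(32n)}\ge\vartheta/16$.

{\em Case 2: $s\le n/8$ and $\gamma s/n>\sqrt{s/n}$.} Let $n_0=\lceil n/2\rceil$, and let $\mu_k$ be the probability that a binomial variable with parameters $(n,1/4)$ equals $k$. The ratio $\mu_{k+1}/\mu_k=(n-k)/(3k+3)$ is at most $1/3$ for $k\ge n_0$, and at least $1/9$ for $k+1\le3n/4$. As $n_0+s\le3n/4$,
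\[
\sum_{k>n_0}\mu_k\le\mu_{n_0}/2,\qquad\mu_{n_0+s}\ge9^{-s}\mu_{n_0}.
\]
Let $x$ have $d=\lceil1/\mu_{n_0}\rceil$ independent Bernoulli$(1/4)$ coordinates. Let $N_l$ count the points of $w$ whose $l$th coordinate is $1$, and set
\[
f_w(x)=\min\Big\{1,\ \frac\gamma{4n}\max_{l\le d}\,x_l\big(N_l-n_0-2(|w|-n)_+\big)_+\Big\}.
\]
A deletion changes $f_w$ by at most $\gamma/(2n)$, and $f_w=0$ when $|w|\ge2n$. The rule is therefore admissible.

For $|w|=n$, consider the event that one count $N_l$ equals $n_0+s$ and all the others are at most $n_0$. Its probability is at least
\[
d\,\mu_{n_0+s}\big(1-(d-1)\mu_{n_0}/2\big)\ge9^{-s}/2\ge18^{-s}.
\]
On this event $f_w(x)=\min\{1,\gamma s/(4n)\}x_l$ and $N_l/n-1/4\ge1/4$. Since $\vartheta\le\min\{1,2\gamma s/n\}$, the gap is at least $\vartheta/32$.\qed
\end{proof}

The next lemma uses the modular sum strategy from hat guessing games (see~\cite{Hats}). Each class guesses, from the data of the others, which of several rules overfits its own data.

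\begin{lemma}
\label{lem:hats}
Let $s\ge1$ be an integer, $r\in\{1,2\}$ and $\vartheta_q=\min\{1,\gamma s/m_q+\sqrt{s/m_q}\}$. There are a distribution and an algorithm that returns functions $f_1,\dots,f_Q$ with values in $[0,1]$ and has the following properties. On any training sequence, deleting one of the $k\geq 2$ examples of class $q$ changes $f_q$ by at most $\gamma/k$. For the class sizes $m_q$, the gaps $\Gamma_q$ of $f_q$ on class $q$ satisfy
\[
\Pb\big\{\Gamma_q\ge0\text{ for all }q,\text{ and }\|\Gamma\|_r\ge\|\vartheta\|_r/64\big\}\ge e^{-5s}.
\]
\end{lemma}

\begin{proof}
Let $K=2\cdot18^s+1$. Give class $q$ a list of $K$ admissible rules, numbered modulo $K$. Rule $0$ is the zero function. The others are copies of the rule of Lemma~\ref{lem:rule} for $n=m_q$, each reading its own independent coordinate of the input. Let $T_q$ be the first index with the largest gap on the examples of class $q$ (and $T_q=0$ if there are none). Let $\Gamma_q^*\ge0$ be that gap.

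Call $q$ bad if $\Gamma_q^*<\vartheta_q/32$. This has probability at most $(1-18^{-s})^{K-1}\le e^{-2}<1/4$. By Markov's inequality, with probability at least $1/2$ the bad classes carry at most half of $\sum_q\vartheta_q^r$. In that case $\|\Gamma^*\|_r\ge\|\vartheta\|_r/64$. By the pigeonhole principle, there is a fixed residue $k_0$ such that
\[
\Pb\Big\{\|\Gamma^*\|_r\ge\|\vartheta\|_r/64\ \text{ and }\ \sum_qT_q\equiv k_0\ (\mathrm{mod}\ K)\Big\}\ge\frac1{2K}\ge e^{-5s}.
\]
Let $f_q$ be rule number $k_0-\sum_{q'\ne q}T_{q'}$ of class $q$, trained on class $q$. This number does not depend on the examples of class $q$, so admissibility gives the first property. On the displayed event it equals $T_q$ for every $q$, and so $\Gamma=\Gamma^*$.\qed
\end{proof}

Take $s=\lfloor\frac15\ln(\rho/(2\delta))\rfloor$, which is at least $1$ because $\delta\le1/300$. Then $t\le7+\ln2+5s\le13s$, so that $R\vartheta_q\ge\psi_q/13$. Run $\rho$ copies of the algorithm of Lemma~\ref{lem:hats} on independent coordinates of the input. The predictor $h$ is the collection of their outputs $f_q^{(1)},\dots,f_q^{(\rho)}$. The event of the lemma occurs for at least one copy with probability at least
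\[
1-\exp(-\rho e^{-5s})\ge1-e^{-2\delta}>\delta.
\]

For $r=1$, take $L(h,x,q)=R\diag(f_q^{(1)}(x),\dots,f_q^{(\rho)}(x))$. For $r=2$, place this matrix in the $q$th of $Q$ vertically stacked blocks, with zeros in the other blocks. Both losses have range $R$ and rank $\rho$, and the algorithm is confusion stable with constant $R\gamma=B$. The norm $\|\Delta\|$ equals $R\max_l|\sum_q\Gamma_q^{(l)}|$ in the first case and $R\max_l\|\Gamma^{(l)}\|_2$ in the second. On the event above it is at least $\|\psi\|_r/832$.

Finally, for $r=2$, $\rho=1$ and $Q\ge2$, take the confusion loss $\ell_j(h,x,q)=Mf_q(x)$. The stability constant is again $M\sqrt{Q-1}\,\gamma=B$. Testing $\Delta$ on the all-ones vector gives $\|\Delta\|\ge M(Q-1)\|\Gamma\|_2/\sqrt Q\ge R\|\Gamma\|_2/\sqrt2$. Since $832\sqrt2<1200$, the proof is complete.\qed

\section{Analysis of Multiclass Kernel Machines}
\label{sec:analysis}

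We return to the two SVMs of~\cite{MR}, in the class-balanced form analyzed there. Throughout, $t=2+\ln(1/\delta)$.

\subsection{Regularization in a Hilbert Space}

Let $\mathcal H$ be a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le\kappa^2$. For $h\in\mathcal H^Q$, put $\|h\|_k^2=\sum_q\|h_q\|_k^2$, so that $\|h(x)\|_2\le\kappa\|h\|_k$. The strong convexity argument of~\cite{BE} gives full stability.

\begin{proposition}
\label{prop:rkhs}
Let $\A$ minimize, over a closed subspace of $\mathcal H^Q$,
\[
J_{\bz}(h)=\sum_i\frac1{m_{y_i}}c(h(x_i),y_i)+\lambda\|h\|_k^2,
\]
where each $c(\cdot,q)$ is nonnegative, convex and $\sigma$-Lipschitz for $\|\cdot\|_2$. Let $L(h,x,q)$ depend only on $h(x)$ and $q$, and be $\omega$-Lipschitz in $h(x)$ from $\|\cdot\|_2$ to the operator norm. Then $\A$ is fully stable with $B=\omega\sigma\kappa^2/\lambda$. On the outputs of $\A$, the loss has range $R=2\omega\kappa(\sum_qc(0,q)/\lambda)^{1/2}$.
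\end{proposition}

\begin{proof}
Let $q=y_i$ and write $c_j=c(h(x_j),q)$. The difference
\[
J_{\bz}-J_{\bz^{\backslash i}}=\frac1{m_q}\Big(c_i-\frac1{m_q-1}\sum_{j\ne i:\,y_j=q}c_j\Big)
\]
is $(2\sigma\kappa/m_q)$-Lipschitz in $h$. Adding the strong convexity inequalities at the two minimizers $h,h'$ gives $2\lambda\|h-h'\|_k^2\le(2\sigma\kappa/m_q)\|h-h'\|_k$, which yields $B$. The value of $R$ follows from $\lambda\|h\|_k^2\le J_{\bz}(0)\le\sum_qc(0,q)$.\qed
\end{proof}

In particular, Corollary~\ref{cor:bern} applies when the confusion is measured with the softmax probabilities of $h(x)$.

\subsection{The Model of Lee, Lin and Wahba}

Here~\cite{LLW} the subspace is $\sum_qh_q=0$, the losses are $\ell_j=(h_j(x)+1/(Q-1))_+$, and $c=\sum_{j\ne q}\ell_j$. We have $\omega=1$, $\sigma\le\sqrt Q$ and $c(0,q)=1$. By~\eqref{eq:new}, with probability at least $1-\delta$,
\[
\|\Delta\|\le\frac{60Q\kappa^2t}{\lambda m^*}+2eQ\kappa\sqrt{\frac t{\lambda m^*}}.
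\]
For fixed $\kappa$, $\lambda$ and $\delta$, the bound stated in~\cite{MR} has order $Q^{5/2}\sqrt{\ln Q/m^*}$.

\subsection{The Model of Weston and Watkins}

Here~\cite{WW} the losses are $\ell_j=(1-h_q(x)+h_j(x))_+$, with $c=\sum_{j\ne q}\ell_j$ and the regularizer $\lambda\sum_{j<q}\|h_j-h_q\|_k^2$. Adding the same function to all the $h_q$ changes nothing, so we may impose $\sum_qh_q=0$. The regularizer then equals $\lambda Q\|h\|_k^2$. We have $\omega=\sqrt Q$, $\sigma\le Q$ and $c(0,q)=Q-1$. With probability at least $1-\delta$,
\[
\|\Delta\|\le\frac{60Q\kappa^2t}{\lambda m^*}+2eQ^{3/2}\kappa\sqrt{\frac t{\lambda m^*}},
\]
to be compared with the order $Q^3\sqrt{\ln Q/m^*}$ in~\cite{MR}. For both models and fixed $Q$, our bounds tend to zero as soon as $\lambda m^*\to\infty$, whereas those of~\cite{MR} need $\lambda\sqrt{m^*}\to\infty$.

\section{Discussion and Conclusion}
\label{sec:conclusion}

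Theorems~\ref{th:main} and~\ref{th:lower} give, up to an absolute constant, the strongest worst-case guarantee that follows from confusion stability. Each class behaves like a scalar stable problem at failure probability $\delta/\rho$. The classes add up in $\ell_1$ for general losses and in $\ell_2$ for confusion matrices.

Some questions remain. The algorithms in our lower bound couple the classes, and they are not fully stable when $Q\ge2$. What is the optimal rate under full stability? In particular, can $\sum_q1/m_q$ in Corollary~\ref{cor:bern} be replaced by $(\sum_qm_q^{-2})^{1/2}$, up to logarithms? Also, our proof of Theorem~\ref{th:nc} uses the fact that $|A|_p^p$ is a polynomial in $A$. Does a similar inequality hold in every $2$-uniformly smooth Banach space?

\end{document}
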